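\documentclass[aps,floats]{revtex4-2}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Markov spin models for image generation: \\ the worst data manifolds of a given size and their cutoff profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For Markov spin models of image generation with $N$ binary pixels, the exact backward dynamics started from pure noise at a finite horizon $T$ reproduces some sets of images perfectly and distorts others. We determine, for $N\to\infty$, which sets of a given size $K$ are distorted most in total variation. The data are uniform on the set, with $K\to\infty$ and with the entropy per pixel of an ensemble of fixed magnetization $m_F>0$. In the window $m_F\lambda^T\sqrt N\to\gamma\in(0,\infty)$, where $\lambda$ is the relaxation factor of one pixel, the largest error converges to a profile $\Phi(\gamma)$ given by a two-parameter maximum of a Gaussian integral. Along subsequences, all asymptotically worst sets concentrate on two concentric Hamming shells. For small $\gamma$, these are the two phases of a Curie-Weiss ensemble with unequal populations, and $\Phi(\gamma)\sim\gamma^2/(3\sqrt3)$. For $\gamma\to\infty$, their magnetizations tend to $m_F$ and $m_F/2$. The problem is also solved for sets invariant under the global spin flip, where the profile starts as $2\gamma^4/27$.
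\end{abstract}

\maketitle

\section{Introduction}

Generative Markov models \cite{sohl,austin,campbell} turn data into noise by a simple forward dynamics run up to a horizon $T$, and produce samples by the time-reversed dynamics. Their behavior for a large number $N$ of pixels has become a subject of statistical physics \cite{biroli1,biroli2}. Even when the backward generator is known exactly, the output is in general biased, because the backward dynamics starts from pure noise and not from the true forward distribution at time $T$.

For pixels $S_n=\pm1$ relaxing independently with a factor $\lambda$ per step, Monthus \cite{monthus} analyzed the backward dynamics for three initial conditions: one image, two images with equal weights, and the microcanonical Curie-Weiss model. She also proposed a discrete version of the manifold hypothesis, in which the meaningful images form a vanishing fraction of the $2^N$ configurations. These three examples are special, since symmetry forces each of them to be reproduced without any error at every horizon (subsection \ref{sub_manifold}). This suggests the opposite question, which is of isoperimetric type: \emph{among all discrete manifolds containing a given number $K$ of images, which are reproduced worst, and how large is their error?}

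The convergence theory of discrete diffusion models \cite{chenying,pham,dmitriev,kan} bounds this error by the distance between the forward distribution at time $T$ and pure noise. With the entropy decay on the hypercube and Pinsker's inequality, this approach gives the total-variation bound $\lambda^T\sqrt{\frac12\ln(2^N/K)}$. The forward relaxation is known very precisely: from a single image, it has a cutoff with profile ${\rm erf}(\lambda^T\sqrt{N/8})$ \cite{dgm}. However, the backward dynamics erases part of the initial mismatch. Contraction estimates are given in \cite{strasman,yuan}, while \cite{chenjiang} illustrates that errors on the weights of separated modes can survive. The closest earlier result is the spectral expansion of \cite{monthus2}, which shows that the error is $O(\lambda^{2T})$ when $T\to\infty$ with $N$ and the data fixed. To our knowledge, neither the worst-case error nor the data that produce it have been determined.

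The present paper determines both for $N\to\infty$ and $K\to\infty$, when $K$ has the exponential order of the number of images of magnetization $m_F>0$, and when $\gamma=m_F\lambda^T\sqrt N$ has a finite positive limit. The worst error depends only on $\gamma$, and the worst manifolds concentrate on two concentric Hamming shells (Theorem \ref{th_main}). For spin-flip symmetric manifolds, they concentrate on two Curie-Weiss ensembles (Theorem \ref{th_sym}). So the hardest data are obtained by combining ensembles that are each reproduced perfectly.

Several tools are borrowed. We use Lindeberg's replacement method \cite{chatterjee}, and a coarse-graining along leading eigenvectors as in rigorous mean-field theory \cite{basak,eldan}. The optimization over mixtures relies on the gradient criterion of \cite{lindsay} and on sign-change arguments \cite{karlin}, in the spirit of least favorable priors for a bounded normal mean \cite{casella}.

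Section \ref{sec_model} defines the error and relates it to a Gaussian functional, whose minimum is found in section \ref{sec_gauss}. Section \ref{sec_profile} describes the resulting profiles. General manifolds are treated in section \ref{sec_main}, symmetric manifolds in section \ref{sec_sym}, and non-uniform data in section \ref{sec_general}. Section \ref{sec_conclusion} contains the conclusions, and two Appendices contain one-dimensional calculations.

\section{Generation error of Markov spin models}
\label{sec_model}

In this section, we recall the model of \cite{monthus}, state the scaling regime, and replace the binary noise by a Gaussian noise.

\subsection{Generated distribution $B_T$ as an average over random fields}

The forward propagator between two images $\sigma$ and $S$ of $\{\pm1\}^N$ is
\begin{equation}
\langle S|{\cal W}^T|\sigma\rangle=\prod_{n=1}^N\frac{1+\lambda^TS_n\sigma_n}{2}
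=\frac{e^{\mu_TS\cdot\sigma}}{(2\cosh\mu_T)^N},\qquad \tanh\mu_T=\lambda^T,
\end{equation}
with $0<\lambda<1$ and $T>0$. Only $\mu_T$ will matter, so time may be discrete or continuous.

Given $S$ at time $T$, the exact backward dynamics outputs the Bayes posterior of the initial image. For an initial distribution $P$, a set $A$ of images and a field $h\in\mathbb R^N$, let
\begin{equation}
\pi_A(h)=\frac{\sum_{\sigma\in A}P(\sigma)e^{h\cdot\sigma}}{\sum_{\sigma}P(\sigma)e^{h\cdot\sigma}} .
\end{equation}
When $S$ is uniform, the generated distribution (called $B_0^{Gene}$ in \cite{monthus}) and its total-variation error are
\begin{equation}
B_T(A)=\E\,\pi_A(\mu_TS),\qquad \Delta_T(P)=\max_A\,[P(A)-B_T(A)] .
\label{error}
\end{equation}
The maximum is attained at $A=\{\sigma:B_T(\sigma)<P(\sigma)\}$.

\subsection{Discrete manifolds and scaling regime}
\label{sub_manifold}

A manifold is a set ${\cal C}$ of $K$ images, and $\Delta_T({\cal C})$ denotes the error of the uniform distribution on ${\cal C}$. A shell of center $\xi\in\{\pm1\}^N$ is a level set of the overlap $\sigma\cdot\xi$.

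The map $P\mapsto B_T$ preserves the support and commutes with permutations and flips of pixels. Hence $\Delta_T({\cal C})=0$ for all $T$ whenever a group of such symmetries acts transitively on ${\cal C}$. This covers a single image, and two images, which are exchanged by flipping the pixels where they differ. It also covers a shell, and the Curie-Weiss ensemble made of two opposite shells.

The number of images of intensive magnetization $m$ is $2^Ne^{-Ni(m)+O(\ln N)}$, with the rate function
\begin{equation}
i(m)=\frac{1+m}{2}\ln(1+m)+\frac{1-m}{2}\ln(1-m)=\sum_{k\ge1}\frac{m^{2k}}{2k(2k-1)} .
\label{rate}
\end{equation}
We use it to parametrize the size of an arbitrary manifold, and consider any sequence of triples $(N,K,T)$ such that
\begin{equation}
N\to\infty,\qquad K\to\infty,\qquad \frac1N\ln\frac{2^N}{K}\to i(m_F),\qquad m_F\,\mu_T\sqrt N\to\gamma ,
\label{regime}
\end{equation}
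with $0<m_F\le1$ and $0<\gamma<\infty$. In this regime $\mu_T\sim\lambda^T$. The value $m_F=1$ includes all growing training sets of subexponential size.

\subsection{Replacing the random fields one pixel at a time}

Conditioning on $\sigma_n$ shows that, as a function of $h_n$ alone, $\pi_A$ has the form $c_0+c_1\tanh(h_n+c_2)$ with $|c_1|\le1/2$. Therefore $|\partial_n^k\pi_A|\le\frac12\max|\tanh^{(k)}|$ for $k\geq1$.

Let us first replace the fields $\mu_TS_n$ by zero, one at a time. Since $\E S_n=0$ and $\max|\tanh''|=4/(3\sqrt3)$, Taylor's formula gives, for all $N$, $T$ and $P$,
\begin{equation}
\Delta_T(P)\le\frac{N\mu_T^2}{3\sqrt3} .
\label{universal}
\end{equation}
Let us instead replace the $S_n$ by independent standard Gaussian variables $G_n$. The first three moments agree, so that
\begin{equation}
B_T(A)=\E\,\pi_A(\mu_TG)+O(N\mu_T^4)
\label{lindeberg}
\end{equation}
with an absolute constant. The correction is $O(1/N)$ in the regime of Eq. \ref{regime}.

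\subsection{The Gaussian functional $F_p(V,W)$ and its continuity}

Let $G$ be a standard Gaussian vector in any dimension. For a fixed vector $v$, and for random vectors $V,W$ independent of each other and of $G$, define
\begin{equation}
e_v=e^{v\cdot G-|v|^2/2},\qquad Z_V=\E[e_V|G],\qquad
F_p(V,W)=\E\,\phi(Z_V,Z_W),\qquad \phi(y,z)=\frac{py}{py+(1-p)z} .
\end{equation}
For $0<p<1$, the function $\phi$ is strictly concave in $y$ and strictly convex in $z$.

Let $p=P(A)\in(0,1)$, and draw $\sigma$ from $P(\cdot|A)$ and $\sigma'$ from $P(\cdot|A^c)$. All images have the same norm, so Eq. \ref{lindeberg} becomes
\begin{equation}
B_T(A)=F_p(\mu_T\sigma,\mu_T\sigma')+O(N\mu_T^4).
\label{BF}
\end{equation}

Suppose that all vectors have norm at most $R$. Gaussian integration and Jensen's inequality give
\begin{equation}
\E\,e_ve_w=e^{v\cdot w},\qquad \E Z_V^s\le e^{s(s-1)R^2/2}\quad\text{for } s\le0\text{ or }s\ge1 .
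\label{moments}
\end{equation}
For two coupled random vectors, set
\begin{equation}
d(V,V')=\sup_{|u|\le1}\E\,|(V-V')\cdot u| .
\end{equation}
With two independent copies of the pair $(V,V')$, one has
\begin{equation}
\E(Z_V-Z_{V'})^2=\E\left[e^{V_1\cdot V_2}-e^{V_1'\cdot V_2}-e^{V_1\cdot V_2'}+e^{V_1'\cdot V_2'}\right]\le2Re^{R^2}d(V,V').
\end{equation}
The function $\phi$ is $\frac14$-Lipschitz in each of $\ln y$, $\ln z$ and $\ln\frac p{1-p}$. Moreover $|\ln y-\ln y'|\le|y-y'|(1/y+1/y')$. The Cauchy-Schwarz inequality and Eq. \ref{moments} then yield
\begin{equation}
|F_p(V,W)-F_p(V',W')|\le C_R\left(\sqrt{d(V,V')}+\sqrt{d(W,W')}\right),
\label{continuity}
\end{equation}
where $C_R$ depends neither on $p$ nor on the dimension.

\subsection{Discussion}

By Eqs \ref{BF} and \ref{continuity}, fluctuations of the data that are small in every fixed direction do not affect $B_T(A)$, even if their total norm is of order $\sqrt N$. A large cloud of images can thus act like its barycenter. The size of the manifold will limit the norm of such barycenters, which leads us to minimize $F_p$ over vectors of bounded norm.

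\section{Minimum of the Gaussian functional over a ball}
\label{sec_gauss}

In this section, we fix $p\in(0,1)$ and minimize $F_p(V,W)$ under the constraints $|V|\le\gamma$ and $|W|\le\gamma$.

\subsection{Reduction to one dimension}

Let $X$ be a standard Gaussian variable. For $a\in[-1,1]$ and a probability measure $\rho$ on $[-1,1]$, define
\begin{equation}
z_a(X)=e^{\gamma aX-\gamma^2a^2/2},\qquad {\cal F}_\gamma(p,\rho)=\E\,\phi\Big(z_1(X),\int z_a(X)\,d\rho(a)\Big).
\label{oned}
\end{equation}
We write ${\cal F}_\gamma(p,a)$ when $\rho=\delta_a$.

Add one dimension, with a new Gaussian coordinate $G_0$. Lift $V$ to the vector $\hat V=(V,\sqrt{\gamma^2-|V|^2})$ of norm exactly $\gamma$, lift $W$ to $(W,0)$, and put
\begin{equation}
X=\hat V\cdot(G,G_0)/\gamma,\qquad Y=z_1(X).
\label{lift}
\end{equation}
Then $\E[Y|G]=Z_V$. Given $V$, the variable $X$ is standard Gaussian, and $\E[e_w|V,X]=z_a(X)$ with $a=w\cdot V/\gamma^2$. Let $\rho_V$ be the law of $W\cdot V/\gamma^2$ given $V$. We apply Jensen's inequality twice, first to the concave argument of $\phi$ given $G$, and then to the convex argument given $(V,X)$:
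\begin{equation}
F_p(V,W)\ \ge\ \E\,\phi(Y,Z_W)\ \ge\ \E\,{\cal F}_\gamma(p,\rho_V).
\label{chain}
\end{equation}

\subsection{The optimal measure $\rho$ is a single point}
\label{sub_point}

The functional ${\cal F}_\gamma(p,\rho)$ is convex in $\rho$, so its minimum could a priori be a genuine mixture. To exclude this, let $a_0$ minimize ${\cal F}_\gamma(p,a)$ over $a\in[-1,1]$, and define
\begin{equation}
g(X)=\frac{z_1(X)}{[pz_1(X)+(1-p)z_{a_0}(X)]^2},\qquad H(a)=\E[g(X)z_a(X)]=\E\,g(X+\gamma a).
\label{gH}
\end{equation}
Since $\partial_z\phi(z_1,z_{a_0})=-p(1-p)g$, convexity gives
\begin{equation}
{\cal F}_\gamma(p,\rho)\ge{\cal F}_\gamma(p,a_0)+p(1-p)\Big[H(a_0)-\int H\,d\rho\Big].
\label{tangent}
\end{equation}
Equality requires $\int z_a\,d\rho=z_{a_0}$, that is $\rho=\delta_{a_0}$ by uniqueness of Laplace transforms. It remains to show that $a_0$ is a global maximum of $H$.

One has $\partial_a{\cal F}_\gamma(p,a_0)=-p(1-p)H'(a_0)$. The minimality of $a_0$ thus gives $H'(a_0)(a-a_0)\le0$ for all $a\in[-1,1]$. The function $\ln g$ is concave, being affine minus twice the logarithm of a sum of two exponentials. Convolution preserves log-concavity \cite{prekopa}, so $\ln H$ is concave too. The first-order condition therefore implies $H(a)\le H(a_0)$ on $[-1,1]$, and $\delta_{a_0}$ is the unique minimizer of ${\cal F}_\gamma(p,\cdot)$.

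\subsection{Version with spin-flip symmetry}
\label{sub_gausssym}

In the symmetric version, $Z_V$ and $Z_W$ are replaced by $\frac12(Z_V+Z_{-V})$ and $\frac12(Z_W+Z_{-W})$. In Eqs \ref{oned} and \ref{lift}, $z_a$ is replaced by
\begin{equation}
z_a^{sym}(X)=e^{-\gamma^2a^2/2}\cosh(\gamma aX),\qquad a\in[0,1].
\end{equation}
This defines $F_p^{sym}$ and ${\cal F}^{sym}_\gamma$. Both conditional expectations above carry over by linearity. So Eq. \ref{chain} still holds, with $\rho_V$ the law of $|W\cdot V|/\gamma^2$. The unique minimizer is again a single point. The function $g$ need not be log-concave here, and the proof is given in Appendix \ref{app_sym}.

\subsection{Discussion}

The two quantities that will govern the generation error are
\begin{eqnarray}
\Phi(\gamma)&=&\max_{0\le p\le1,\ -1\le a\le1}\left(p-\E\left[\frac{p}{p+(1-p)\,e^{\gamma^2(1-a^2)/2}\,e^{-\gamma(1-a)X}}\right]\right),
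\label{Phi}\\
\Phi^{sym}(\gamma)&=&\max_{0\le p\le1,\ 0\le a\le1}\left(p-\E\left[\frac{p\cosh(\gamma X)}{p\cosh(\gamma X)+(1-p)\,e^{\gamma^2(1-a^2)/2}\cosh(\gamma aX)}\right]\right).
\label{Phisym}
\end{eqnarray}
We have shown that, in every dimension, $|V|\le\gamma$ and $|W|\le\gamma$ imply
\begin{equation}
p-F_p(V,W)\le\Phi(\gamma),\qquad p-F_p^{sym}(V,W)\le\Phi^{sym}(\gamma).
\label{gaussbound}
\end{equation}

\section{Properties of the two profiles $\Phi(\gamma)$ and $\Phi^{sym}(\gamma)$}
\label{sec_profile}

In this section, we describe the two profiles and their maximizers $(p,a)$.

\subsection{Long horizons $\gamma\to0$}

Put $f=pz_1+(1-p)z_a$. Since $\E z_1=\E z_a=1$,
\begin{equation}
p-{\cal F}_\gamma(p,a)=p(1-p)\,\E\,\frac{(z_1-z_a)(f-1)}{f} .
\label{smooth}
\end{equation}
This function is smooth in $(p,a,\gamma)$ and even in $\gamma$. From $z_a=1+\gamma aX+\dots$ one obtains, in the $C^1$ norm with respect to $(p,a)$,
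\begin{equation}
\gamma^{-2}[p-{\cal F}_\gamma(p,a)]=p\,u(1-u)+O(\gamma^2),\qquad u=(1-p)(1-a).
\end{equation}
The constraint $a\ge-1$ reads $p\le1-u/2$. The leading term therefore has its unique maximum $1/(3\sqrt3)$ at $a=-1$ and $u=1-1/\sqrt3$. Its derivative with respect to $a$ is $-p(1-p)(1-2u)$, which is strictly negative there. Hence all maximizers have exactly $a=-1$ when $\gamma$ is small enough.

In the symmetric version, Eq. \ref{smooth} is smooth in $(p,a^2,\gamma^2)$, and $z^{sym}_a=1+\frac12\gamma^2a^2(X^2-1)+\dots$ gives
\begin{equation}
\gamma^{-4}[p-{\cal F}^{sym}_\gamma(p,a)]=\tfrac12\,p\,u(1-u)+O(\gamma^2),\qquad u=(1-p)(1-a^2).
\end{equation}
The constraint is now $p\le1-u$, and the unique maximum $2/27$ is at $a=0$ and $u=1/3$. The derivative with respect to $a^2$ is strictly negative there, so all maximizers have exactly $a=0$ for small $\gamma$.

\subsection{Monotonicity}

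Both profiles are continuous, as maxima of continuous functions over a compact set. Let $\gamma'<\gamma$ and $0<p<1$. Apply Eq. \ref{chain} to a deterministic $V$ of norm $\gamma'$ and to $W=aV$. The first inequality is strict because $Y$ depends on $G_0$, so $p-{\cal F}_{\gamma'}(p,a)<\Phi(\gamma)$.

The choices $p\in\{0,1\}$ or $a=1$ give the value zero, while $\Phi$ is positive for small $\gamma$. Hence $\Phi$ is positive and strictly increasing on $(0,\infty)$, and its maximizers satisfy $0<p<1$ and $a\ne1$. The same argument applies to $\Phi^{sym}$.

\subsection{Final result for the profiles}

Together with the estimates for $\gamma\to\infty$ in Appendix \ref{app_large}, this proves the following.

\begin{theorem}
\label{th_profile}
The functions $\Phi$ and $\Phi^{sym}$ are continuous increasing bijections from $(0,\infty)$ to $(0,1)$.

(a) As $\gamma\to0$,
\begin{equation}
\Phi(\gamma)=\frac{\gamma^2}{3\sqrt3}+O(\gamma^4),\qquad \Phi^{sym}(\gamma)=\frac{2\gamma^4}{27}+O(\gamma^6).
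\end{equation}
For all small enough $\gamma$, the maximizers have $a=-1$ in Eq. \ref{Phi} and $a=0$ in Eq. \ref{Phisym}. Their weights $p$ tend respectively to $\frac12+\frac1{2\sqrt3}$ and to $\frac23$.

(b) As $\gamma\to\infty$, both profiles equal $1-e^{-\gamma^2/8+O(\ln\gamma)}$, and their maximizers satisfy $p\to1$ and $a\to1/2$.
\end{theorem}

\section{Analysis of the worst manifolds of a given size}
\label{sec_main}

In this section, all limits refer to the regime of Eq. \ref{regime}.

\subsection{Coarse-graining of a large set of images}
\label{sub_coarse}

Let $\sigma$ be uniform on a set $A$ with $|A|\ge2^Ne^{-Ni(m_F)-o(N)}$. We construct a function $b=b(\sigma)\in[-1,1]^N$ such that
\begin{equation}
d(\sigma,b)=o(\sqrt N)\qquad\text{and}\qquad \frac1N\sum_{n=1}^Ni(b_n)\le i(m_F)\ \text{ for every value of } b .
\label{coarse}
\end{equation}

Fix $\epsilon>0$. The matrix $\E[\sigma\sigma^{\top}]/N$ has trace one. So its eigenvectors with eigenvalues above $\epsilon^2$ span a space $L$ of dimension at most $\epsilon^{-2}$. Cut the unit ball of $L$ into at most $n_\epsilon$ cells of diameter at most $\epsilon$, with $n_\epsilon$ independent of $N$. Let $b$ be the conditional mean of $\sigma$ given the cell that contains the projection of $\sigma/\sqrt N$. For a unit vector $u$ with components $u_L\in L$ and $u_\perp\in L^\perp$,
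\begin{equation}
|(\sigma-b)\cdot u_L|\le\epsilon\sqrt N,\qquad \E[((\sigma-b)\cdot u_\perp)^2]\le\E[(\sigma\cdot u_\perp)^2]\le\epsilon^2N .
\end{equation}
Hence $d(\sigma,b)\le2\epsilon\sqrt N$.

On cells of probability below $1/N$, reset $b$ to zero. This adds at most $n_\epsilon/\sqrt N$ to $d(\sigma,b)$. On any other cell, $\sigma$ is uniform on at least $|A|/N$ images, and the subadditivity of entropy gives
\begin{equation}
\ln(|A|/N)\le\sum_n[\ln2-i(b_n)] .
\end{equation}
Thus $\frac1N\sum_ni(b_n)\le i(m_F)+o(1)$, uniformly over the cells. Since $i(tm)\le t\,i(m)$ for $0\le t\le1$ and $i(m_F)>0$, multiplying $b$ by a factor $1-o(1)$ removes this correction. Letting $\epsilon\to0$ slowly enough proves Eq. \ref{coarse}.

Finally, apply Jensen's inequality to each term of Eq. \ref{rate}, keeping the defect of the term $k=2$:
\begin{equation}
i\Big(\frac{|b|}{\sqrt N}\Big)+\frac1{12N}\sum_n\Big(b_n^2-\frac{|b|^2}{N}\Big)^2\le\frac1N\sum_ni(b_n)\le i(m_F).
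\label{defect}
\end{equation}
In particular $|b|\le m_F\sqrt N$, so that
\begin{equation}
V=\frac{\gamma\,b(\sigma)}{m_F\sqrt N}\qquad\text{satisfies}\qquad |V|\le\gamma\quad\text{and}\quad d(\mu_T\sigma,V)\to0 .
\label{V}
\end{equation}

\subsection{Upper bound for every manifold}
\label{sub_upper}

Consider manifolds ${\cal C}$ of size $K$ whose errors stay bounded away from zero. Let $A\subset{\cal C}$ be the optimal set in Eq. \ref{error}, and let $p_N=|A|/K$. Then $\Delta_T({\cal C})\le p_N$. Moreover $1-\phi(y,z)\le\frac{(1-p)z}{py}$, so Eqs \ref{BF} and \ref{moments} give
\begin{equation}
\Delta_T({\cal C})\le B_T(A^c)\le C\,\frac{1-p_N}{p_N}+o(1)
\end{equation}
with $C$ independent of $N$. After extraction of a subsequence, we may thus assume $p_N\to p\in(0,1)$.

Subsection \ref{sub_coarse} then applies to both $A$ and ${\cal C}\setminus A$, and produces vectors $V$ and $W$ as in Eq. \ref{V}. Eqs \ref{BF}, \ref{continuity} and \ref{gaussbound} yield
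\begin{equation}
\Delta_T({\cal C})=p-F_p(V,W)+o(1)\le\Phi(\gamma)+o(1).
\label{upper}
\end{equation}

\subsection{Two concentric shells reach the bound}
\label{sub_lower}

Let $(p,a)$ be a maximizer in Eq. \ref{Phi}. Choose admissible magnetizations $m\to m_F$ and $m'\to am_F$ with $|m'|\le m$. If $m$ approaches $m_F$ from below slowly enough, both shells contain at least $K$ images. They are distinct for large $N$ because $a\ne1$.

Let $c=m(1,\dots,1)$ be the barycenter of the first shell. The covariance matrix of this shell has $N-1$ eigenvalues $(1-m^2)N/(N-1)$ and one zero eigenvalue. Two independent images of the shell therefore satisfy
\begin{equation}
\E[((\sigma-c)\cdot(\tau-c))^2]=\frac{N^2(1-m^2)^2}{N-1}\le2N .
\end{equation}
Conditioning on $\sigma\neq\tau$ at most doubles this value. For a uniformly chosen subset $A$ of $k=\lfloor pK\rfloor$ images of the shell, the matrix $\Gamma=\frac1k\sum_{\sigma\in A}(\sigma-c)(\sigma-c)^\top$ thus satisfies
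\begin{equation}
\E\,{\rm Tr}\,\Gamma^2\le\frac{N^2}{k}+4N=o(N^2).
\end{equation}
So for some choice of $A$, a uniform image of $A$ has $d(\sigma,c)\le({\rm Tr}\,\Gamma^2)^{1/4}=o(\sqrt N)$.

Choose in the same way a set $A'$ of $K-k$ images of the second shell, and let ${\cal C}=A\cup A'$. Eqs \ref{BF} and \ref{continuity} give $B_T(A)\to{\cal F}_\gamma(p,a)$, and hence $\Delta_T({\cal C})\ge\Phi(\gamma)-o(1)$.

\subsection{Structure of all manifolds that reach the bound}
\label{sub_rigid}

Suppose that $\Delta_T({\cal C})\to\Phi(\gamma)$, and keep the notation of subsection \ref{sub_upper}. Let $\delta_a$ be the unique minimizer of ${\cal F}_\gamma(p,\cdot)$. By Eq. \ref{upper}, the pair $(p,a)$ is a maximizer in Eq. \ref{Phi}, and all three members of Eq. \ref{chain} tend to ${\cal F}_\gamma(p,a)$.

\subsubsection{Consequences of equality in the Gaussian problem}

Put $r=(1-p)Z_W/p$. Since $\E[Y|G]=Z_V$, the gap in the first inequality of Eq. \ref{chain} is the mean distance between $y\mapsto y/(y+r)$ and its tangent at $Z_V$:
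\begin{equation}
F_p(V,W)-\E\,\phi(Y,Z_W)=\E\left[\frac{r\,(Y-Z_V)^2}{(Z_V+r)^2(Y+r)}\right].
\end{equation}
By Eq. \ref{moments}, the variables $Y$, $Z_V$, $r$ and $1/r$ have bounded moments of all orders. As the gap vanishes, $Y-Z_V\to0$ in probability, and then in $L^2$. On the other hand,
\begin{equation}
\E(Y-Z_V)^2=\E Y^2-\E Z_V^2=e^{\gamma^2}-\E\,e^{V_1\cdot V_2}
\label{variance}
\end{equation}
for two independent copies of $V$. Since $V_1\cdot V_2\le\gamma^2$, it follows that $V_1\cdot V_2\to\gamma^2$ in probability.

The functional ${\cal F}_\gamma(p,\cdot)$ is continuous on the weakly compact set of probability measures on $[-1,1]$, and its minimizer is unique. The convergence of the last member of Eq. \ref{chain} therefore gives $W\cdot V\to a\gamma^2$ in probability. By Fubini's theorem, one can select for each $N$ one value $v$ of $V$ such that
\begin{equation}
V\cdot v\to\gamma^2,\qquad W\cdot v\to a\gamma^2\qquad\text{in probability}.
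\label{aligned}
\end{equation}

\subsubsection{Identification of the common center}

Eq. \ref{aligned} forces $|v|\to\gamma$. Write $v=\gamma b/(m_F\sqrt N)$, so that $|b|/\sqrt N\to m_F$. The defect in Eq. \ref{defect} must then vanish. This means that $|b-m_F\xi|=o(\sqrt N)$, where $\xi\in\{\pm1\}^N$ is the vector of signs of $b$. Hence $|v-\gamma\xi/\sqrt N|\to0$.

Combining this with Eqs \ref{V} and \ref{aligned}, the overlap $\sigma\cdot\xi/N$ converges in probability to $m_F$ on $A$, and to $am_F$ on ${\cal C}\setminus A$.

\subsection{Final result for general manifolds}

\begin{theorem}
\label{th_main}
In the regime of Eq. \ref{regime},
\begin{equation}
\max_{|{\cal C}|=K}\Delta_T({\cal C})\longrightarrow\Phi(\gamma),
\end{equation}
and this limit is reached by suitable subsets of two concentric shells.

Conversely, let ${\cal C}_N$ be manifolds of size $K$ with $\Delta_T({\cal C}_N)\to\Phi(\gamma)$. Every subsequence has a further subsequence along which there are images $\xi_N$ and a maximizer $(p,a)$ of Eq. \ref{Phi} such that, for $\sigma$ uniform on ${\cal C}_N$, the law of $\sigma\cdot\xi_N/N$ converges to
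\begin{equation}
p\,\delta_{m_F}+(1-p)\,\delta_{am_F}.
\end{equation}
\end{theorem}

\subsection{Discussion}

Flipping pixels turns $\xi_N$ into $(1,\dots,1)$ and the overlap into the magnetization. By Theorem \ref{th_profile}, the worst manifolds change shape inside the window. For small $\gamma$, they concentrate on the two Curie-Weiss phases $\pm m_F$, with a ratio of populations that tends to $2+\sqrt3$ as $\gamma\to0$. For large $\gamma$, a small minority of images, of magnetization close to $m_F/2$, captures almost all the generated weight.

Theorem \ref{th_main} also gives the required horizon. For fixed $\lambda$ and $0<\epsilon<1$, let $T_\epsilon$ be the first integer from which on all manifolds of size $K$ have error at most $\epsilon$. The theorem holds along every sequence, hence uniformly for $\gamma$ in compact subsets of $(0,\infty)$. Eq. \ref{universal} controls all later horizons. Under the first three conditions of Eq. \ref{regime}, one thus obtains
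\begin{equation}
T_\epsilon=\left\lceil\frac{\ln(m_F\sqrt N)-\ln\Phi^{-1}(\epsilon)}{|\ln\lambda|}+o(1)\right\rceil .
\label{horizon}
\end{equation}
For small $\epsilon$, the accuracy costs $\frac12\ln(1/\epsilon)+O(1)$ relaxation times, instead of the $\ln(1/\epsilon)+O(1)$ required by the forward bound quoted in the Introduction.

No other starting distribution chosen independently of the manifold can lower the worst error. Indeed, the worst error is a convex function of that distribution and is invariant under flips of pixels, so it is minimal at uniform noise.

\section{Analysis of the worst manifolds with spin-flip symmetry}
\label{sec_sym}

In this section, we impose ${\cal C}=-{\cal C}$, as for Ising data in zero field. Every pixel is then unbiased, and $K$ is even.

\subsection{Adaptation of the three steps}

(i) Upper bound. The set $A=\{B_T<P\}$ is symmetric, so a uniform image of $A$ or of ${\cal C}\setminus A$ keeps its law when multiplied by an independent random sign. Multiplying both members of a coupled pair by this sign does not change $d$. Eq. \ref{upper} therefore holds with $F_p^{sym}$ and $\Phi^{sym}$.

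(ii) Lower bound. Take a maximizer of Eq. \ref{Phisym} and apply the construction of subsection \ref{sub_lower} to $K/2$ images, with $m>m'>0$. Adding their opposites gives a symmetric manifold of size $K$ with $B_T(A\cup-A)\to{\cal F}^{sym}_\gamma(p,a)$.

(iii) Structure. The right-hand side of Eq. \ref{variance} becomes $\cosh(\gamma^2)-\E\cosh(V_1\cdot V_2)$, and $\rho_V$ is the law of $|W\cdot V|/\gamma^2$. So Eq. \ref{aligned} holds for $|V\cdot v|$ and $|W\cdot v|$. The center is identified as before. This gives the limit law of $|\sigma\cdot\xi|/N$, and the law of $\sigma\cdot\xi/N$ is even.

\subsection{Final result for symmetric manifolds}

\begin{theorem}
\label{th_sym}
In the regime of Eq. \ref{regime} with $K$ even, the largest error over symmetric manifolds of size $K$ converges to $\Phi^{sym}(\gamma)$. If symmetric manifolds reach this limit, then along subsequences as in Theorem \ref{th_main}, the law of their overlap with some image $\xi_N$ converges to
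\begin{equation}
\frac p2\,(\delta_{m_F}+\delta_{-m_F})+\frac{1-p}2\,(\delta_{am_F}+\delta_{-am_F}),
\end{equation}
where $(p,a)$ is a maximizer of Eq. \ref{Phisym}.
\end{theorem}

\subsection{Discussion}

The worst symmetric manifolds combine Curie-Weiss ensembles at two different energies. For small $\gamma$, the second ensemble is paramagnetic and holds about one third of the images. For large $\gamma$, it is itself ferromagnetic. Eq. \ref{horizon} holds with $\Phi^{sym}$, so the accuracy now costs only $\frac14\ln(1/\epsilon)+O(1)$ relaxation times.

\section{Analysis for non-uniform initial distributions}
\label{sec_general}

In this section, the initial distribution $P$ is arbitrary. We write $f_P(S)=\sum_\sigma P(\sigma)\prod_n(1+\lambda^TS_n\sigma_n)$ for the density of the forward distribution with respect to uniform noise.

\subsection{Worst distributions for any finite $N$}

The maximum of $\Delta_T(P)$ exists by continuity. It is positive, because a single fluctuating pixel of mean $m\in(0,1)$ is generated with the smaller mean $m(1-\lambda^{2T})/(1-m^2\lambda^{2T})$. Let $P$ be a maximizer, $A=\{B_T<P\}$ and $p=P(A)\in(0,1)$.

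For any two distributions $P_1,P_2$, put $P'=pP_1+(1-p)P_2$. Testing $P'$ and its generated distribution against the function $pP_1/P'\in[0,1]$ gives
\begin{equation}
\Delta_T(P')\ge p-\E\,\phi(f_{P_1},f_{P_2}),
\end{equation}
with equality for $P_1=P(\cdot|A)$ and $P_2=P(\cdot|A^c)$. This pair therefore minimizes $\E\,\phi(f_{P_1},f_{P_2})$.

Since ${\cal W}^T$ is invertible, this functional is strictly concave in $P_1$ and strictly convex in $P_2$. Hence $A$ is a single image $\xi$, and the minimizer $P_2$ is unique given $\xi$. By uniqueness, $P_2$ is invariant under all symmetries of the cube that fix $\xi$, so it depends only on the overlap with $\xi$.

For large $N$, Eqs \ref{BF} and \ref{gaussbound} give $\Delta_T(P)\le\Phi(\mu_T\sqrt N)+O(N\mu_T^4)$. Theorem \ref{th_main} with $m_F=1$ gives the matching lower bound. With Theorem \ref{th_profile}(a), we obtain the following.

\begin{theorem}
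For all $N$ and $T>0$, a distribution that maximizes $\Delta_T$ has exactly one under-generated image $\xi$, and it depends on $\sigma$ only through $\sigma\cdot\xi$. If $N\to\infty$ and $\mu_T\sqrt N\to\gamma\in(0,\infty)$, then $\max_P\Delta_T(P)\to\Phi(\gamma)$. The constant $1/(3\sqrt3)$ in Eq. \ref{universal} is optimal.
\end{theorem}

\subsection{Dependence on the horizon for a given distribution}

The limiting worst error decreases with the horizon. We now show that individual distributions need not behave in this way at all.

Fix $\lambda$, an integer $T_0\geq1$ and a target $\epsilon\in(0,1)$, and put $y_0=\lambda^{2T_0}$. Take one label pixel, $n_1$ further pixels and $n_2$ pairs of pixels, with $n_2\to\infty$ and $n_1/n_2\to2y_0/(1+y_0)$. Let $P_+$ be uniform on the images with label $+$ whose $n_1$ pixels are all $+$. Let $P_-$ be uniform on the images with label $-$ whose pixels agree within each pair.

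At a fixed horizon $T$, with $y=\lambda^{2T}$ and $S$ uniform, the law of large numbers gives, in probability,
\begin{equation}
\frac2{n_2}\ln\frac{f_{P_-}(S)}{f_{P_+}(S)}\to\Lambda(y)=\ln(1-y^2)-\frac{2y_0}{1+y_0}\ln(1-y).
\label{Lambda}
\end{equation}
Since $\Lambda(0)=0$ and $\Lambda'(y)=\frac2{1-y}\big(\frac{y_0}{1+y_0}-\frac y{1+y}\big)$, the function $\Lambda$ has a unique maximum at $y_0$, and this maximum is positive.

Let $P=(1-w)P_++wP_-$. By continuity, choose $w$ so that the label $-$ is generated with probability exactly $\epsilon$ at horizon $T_0$. Eq. \ref{Lambda} forces $\frac2{n_2}\ln\frac w{1-w}\to-\Lambda(y_0)$. Hence $w\to0$, and at every other horizon the generated probability of the label $-$ tends to zero.

On images with label $+$, one has $B_T\le P_+$. Indeed, dropping $P_-$ from the denominator of the posterior can only increase it, and $P_+$ alone is reproduced exactly by subsection \ref{sub_manifold}. So $\Delta_T(P)$ differs by at most $w$ from the generated probability of the label $-$. It tends to $\epsilon$ for $T=T_0$ and to zero otherwise.

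Now take independent blocks of this kind for $T_0=1,\dots,k$. The generated distribution factorizes, and its error lies between the maximum and the sum of the errors of the blocks. A diagonal argument with $k\to\infty$, which also reaches the targets $0$ and $1$, gives the following.

\begin{theorem}
Fix $\lambda\in(0,1)$. For every sequence $(\epsilon_T)_{T\ge1}$ in $[0,1]$, there are distributions $P^{(k)}$ on growing numbers of pixels such that $\Delta_T(P^{(k)})\to\epsilon_T$ for every integer $T\ge1$.
\end{theorem}

\section{Conclusions}
\label{sec_conclusion}

We have asked which discrete manifolds of a given size are reproduced worst by the exact backward dynamics started from noise. In the regime of Eq. \ref{regime}, the answer has three parts.

(i) The number of pixels, the size and the horizon enter the worst total-variation error only through $\gamma=m_F\lambda^T\sqrt N$. The profile is given by Eq. \ref{Phi}, or by Eq. \ref{Phisym} under spin-flip symmetry.

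(ii) The worst manifolds are of mean-field type, although no such structure was assumed. They concentrate on two concentric shells, or on two Curie-Weiss ensembles in the symmetric case.

(iii) The second component is locked at magnetization $-m_F$ (or $0$ with symmetry) for all small $\gamma$, and tends to $m_F/2$ (or $\pm m_F/2$) for large $\gamma$.

We have not proved that the unlocking in (iii) occurs at a single threshold, nor that the maximizer $(p,a)$ is unique for every $\gamma$. The cases $m_F=0$ and bounded $K$, as well as colored pixels and learned backward generators, are not treated here.

\appendix

\section{Optimality of a single point in the symmetric version}
\label{app_sym}

Let $a_0$ minimize ${\cal F}^{sym}_\gamma(p,a)$ on $[0,1]$, and define $g$ and $H$ by Eq. \ref{gH} with $z^{sym}$. The identity $H(a)=\E\,g(X+\gamma a)$ remains true because $g$ is even. Eq. \ref{tangent} and its equality case are unchanged. It thus suffices to show that $a_0$ maximizes $H$ on $[0,1]$.

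\subsection{The derivative of $g$ changes sign at most once on $(0,\infty)$}

With $x=\gamma X$, the function $g^{-1/2}$ is proportional to $\sqrt{\cosh x}+c\cosh(a_0x)/\sqrt{\cosh x}$ for some $c>0$. For $x>0$, its derivative has the sign of
\begin{equation}
1-c\,\frac{\cosh(a_0x)}{\cosh x}\left[1-2a_0\frac{\tanh(a_0x)}{\tanh x}\right].
\label{sign}
\end{equation}
The first ratio is positive and non-increasing. The bracket is non-increasing, because $x\,\partial_x\ln\tanh x=2x/\sinh(2x)$ decreases. Their product is therefore non-increasing as long as it is positive, and it never becomes positive again. Its limit at infinity is at most zero.

So Eq. \ref{sign} is negative exactly on a bounded, possibly empty, initial interval. There is thus $X_0\in[0,\infty)$ with $g'\ge0$ on $(0,X_0)$ and $g'\le0$ on $(X_0,\infty)$.

\subsection{Consequence for the function $H$}

Put $s(x)=\sinh(x)/x$, with $s(0)=1$. Since $g'$ is odd, $H'(a)=\gamma e^{-\gamma^2a^2/2}\,\E[g'(X)\sinh(\gamma aX)]$. Therefore
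\begin{equation}
\frac{dH}{d(a^2)}=\gamma^2e^{-\gamma^2a^2/2}s(\gamma aX_0)\,\Psi(a),\qquad
\Psi(a)=\int_0^\infty Xg'(X)\,\frac{s(\gamma aX)}{s(\gamma aX_0)}\,\frac{e^{-X^2/2}}{\sqrt{2\pi}}\,dX .
\end{equation}
As $x\coth x$ increases, the ratio in the integral is non-increasing in $a$ for $X<X_0$ and non-decreasing for $X>X_0$. Hence $\Psi$ is non-increasing.

The function $z_a^{sym}$ is smooth in $a^2$. The first-order condition for $a_0$ in this variable reads $\Psi(a_0)(a-a_0)\le0$ for all $a\in[0,1]$, including when $a_0=0$. By monotonicity, $\Psi(a)(a-a_0)\le0$ on $[0,1]$. So $H$ is non-decreasing before $a_0$ and non-increasing after it, as required.

\section{Behavior of the profiles for $\gamma\to\infty$}
\label{app_large}

The two versions are treated together, starting from $1-\Phi(\gamma)=\min_{p,a}[(1-p)+{\cal F}_\gamma(p,a)]$.

One has $\E[z_1/z_{1/2}]=e^{-\gamma^2/4}$. In the symmetric version this mean is at most $2e^{-\gamma^2/4}$, because $\cosh(2x)\le2\cosh^2x$. Since $\phi(y,z)\le y/[(1-p)z]$, the choice $a=1/2$ and $1-p=e^{-\gamma^2/8}$ gives
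\begin{equation}
1-\Phi(\gamma)\le3e^{-\gamma^2/8}.
\label{largeupper}
\end{equation}
Every maximizer therefore has $1-p\le3e^{-\gamma^2/8}$.

For $t>0$ and $X\ge t\gamma$, both versions satisfy
\begin{equation}
\frac{z_a(X)}{z_1(X)}\le2\exp\left(\frac{\gamma^2}2\left[(1-t)^2-(a-t)^2\right]\right).
\end{equation}
For a maximizer and $\gamma$ large enough that $p\ge1/2$, it follows that
\begin{equation}
(1-t)^2-(a-t)^2\le\frac14\qquad\Longrightarrow\qquad 1-\Phi(\gamma)\ge{\cal F}_\gamma(p,a)\ge\frac1{13}\,{\rm Prob}(X\ge t\gamma).
\end{equation}
The condition always holds for $t=1/2$, which gives $1-\Phi(\gamma)=e^{-\gamma^2/8+O(\ln\gamma)}$. If $|a-1/2|$ stayed bounded away from zero along a sequence $\gamma\to\infty$, the condition would hold for some fixed $t<1/2$. This would contradict Eq. \ref{largeupper}, so $a\to1/2$.

\end{document}
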